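\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}_{\mathbf X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}

\title{Sharp sample sizes for testing and learning\\ densely observed Gaussian latent trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian latent trees when the number of observed variables grows and
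the sample size stays fixed. Give an edge with correlation $\rho$ the length
$-\log|\rho|$. Suppose that the resulting metric tree has covering numbers
$O(\epsilon^{-D})$ and that the observed variables become dense in it, inner
points included. For centered data with unknown variances, we show that
$\lceil 4D\rceil+1$ samples are sufficient, and in the worst case necessary, to
recover all quartets separated by a fixed length and to reject any postulated
tree that contradicts one of them. The test has finite-sample level over the
entire postulated model, singularities included, with no assumption of density
or dimension under the null hypothesis. With known variances the threshold is
$\lceil 4D\rceil$, and this many samples allow consistent estimation of the whole
covariance matrix in the supremum norm. For a uniformly random binary tree with
$m$ observed leaves, independent exponential edge lengths of mean $m^{-1/2}$ and
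unit variances, eight samples suffice as $m\to\infty$, and seven do not.
\end{abstract}

\section{Introduction}

A latent tree model explains the dependence among $m$ observed variables by a
Markov field on a tree, some of whose nodes are hidden. Such models are used in
phylogenetics, psychometrics and machine learning; see \citet{Zwiernik} for a
survey. \citet{Shiers} test a Gaussian latent tree through the polynomial
constraints that it imposes on the covariance matrix. \citet{LD} extend these
constraints to trees with observed inner nodes and propose a test for large $m$,
built on the fact that two samples already give an unbiased estimate of a tetrad.
\citet{SDL} justify a refinement of that test for as many as $\exp(n^c)$
constraints, where $n$ is the sample size; see also \citet{LS}. For learning the
tree, the standard guarantees ask for $n$ of order at least $\log m$
\citep{ESSW,Choi}, even when short edges need not be resolved \citep{DMR}. All of
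this theory lets $n$ tend to infinity. In this paper we ask whether a fixed number
of samples can be enough, so that additional variables take the place of
additional samples. In phylogenetics this is the old question of adding taxa
versus adding characters \citep{Graybeal}. The results for fixed $n$ that we know
of, such as \citet{Ane} and \citet{FanRoch}, take the tree as known.

We answer the question when the observed variables fill the tree, a regime
suggested by the observed inner nodes of \citet{LD}. Section~\ref{sec:char} gives
the exact number of samples required for trees of covering dimension $D$. It is
$\lceil4D\rceil+1$ with unknown variances and $\lceil 4D\rceil$ with known
variances, whatever the value of $m$. Section~\ref{sec:test} describes
polynomial-time procedures that attain these numbers. The test among them is valid
at every point of the null model. Section~\ref{sec:random} treats uniformly random
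binary trees observed at their leaves, scaled so that typical correlations are
nondegenerate. There, with known variances, the threshold is eight.
Section~\ref{sec:disc} discusses limitations, and Section~\ref{sec:supp} contains
the proofs.

The thresholds come from self-intersections of Gaussian fields, and several ideas
are borrowed from that subject. Brownian motion has no double points in dimension
four or more \citep{DEK}, and Brownian motion indexed by the continuum random tree
has none in dimension eight or more \citep{DIP,Croydon}. \citet{BP} recover the
genealogy of super-Brownian motion from its entire time evolution in dimension five
or more. The dimension count is also familiar from embedding theorems \citep{SYC}.
In the critical dimension we follow the multiscale covering strategy of
\citet{Talagrand} and \citet{DMX}, which we carry out uniformly over all trees that
obey a covering bound. The statistical thresholds, the lower bounds, and the
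control of the level without assumptions are, as far as we know, new.

\paragraph*{Notation.}
We write $[m]=\{1,\dots,m\}$, $|\cdot|$ for the Euclidean norm, and
$\|\cdot\|_\infty$ for the largest absolute entry of a matrix. The angle between
the lines spanned by $z,z'\in\R^n$ is $\angle(z,z')\in[0,\pi/2]$; it is a metric on
lines. The density of $N(0,\tau I_n)$ is $\varphi_\tau$. Positive constants $c,C$
may change from line to line. They may depend on $n$, $D$, $K$ and on tolerances
that have been fixed, but never on $m$ or on the particular model.

\section{Characterization of the required sample size}\label{sec:char}

As in \citet{LD}, a latent tree $T$ is a finite tree with $m$ observed nodes,
labelled by $[m]$, which include all nodes of degree at most two. The model
$\cM(T)$ consists of the observed marginals of the nonsingular Gaussian
distributions that are Markov on $T$. We take all means to be zero. The correlation
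$\rho_{pq}$ of two observed variables is the product of the edge correlations along
the path from $p$ to $q$. The data are $n$ independent draws, and $\bx_p\in\R^n$
collects the $n$ values of variable $p$.

Suppose that no edge correlation $\rho_e$ is zero. Replace each edge $e$ by a
segment of length $-\log|\rho_e|$. This gives a metric tree $(\TT,\delta)$ with
\[
|\rho_{pq}|=e^{-\delta(p,q)} .
\]
Let $[x,y]$ be the geodesic between $x,y\in\TT$. The \emph{mesh} of the model is the
largest distance from a point of $\TT$ to the nearest observed node. For $D\ge1$,
let $\cC(D,K)$ be the class of models, with any $m$ and any latent tree, such that
\begin{equation}\label{eq:cover}
\TT \text{ can be covered by at most } K\epsilon^{-D}\text{ balls of radius }\epsilon,
\qquad 0<\epsilon\le1 .
\end{equation}
Let $\cC(D,K,h)$ be the subclass with mesh at most $h$. Trees of bounded total length
satisfy \eqref{eq:cover} with $D=1$. An example is a fixed tree with more and more
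variables observed along its edges. The random trees of Section~\ref{sec:random}
have $D=2$, and their mesh is small although only leaves are observed.

We describe topology by quartets. For $p,q,r,s\in[m]$, not necessarily distinct, the
\emph{quartet} $pq|rs$ is \emph{true} in $T$ if the path from $p$ to $q$ and the path
from $r$ to $s$ have no node in common. Otherwise $T$ \emph{contradicts} it. The case
$r=s$ records whether $r$ lies between $p$ and $q$. The quartet is
\emph{$\eta$-separated} if $[p,q]$ and $[r,s]$ are at distance at least $\eta$. That
distance equals
\begin{equation}\label{eq:gap}
\tfrac12\max\{0,\ \delta(p,r)+\delta(q,s)-\delta(p,q)-\delta(r,s)\}.
\end{equation}
A list of quartets is \emph{$\eta$-correct} if it contains every $\eta$-separated
quartet and only true ones.

\begin{theorem}[Unknown variances]\label{thm:U}
Fix $n$ and $D\ge1$.
\begin{enumerate}
\item[(i)] Let $n\ge4D+1$. For all $K,\eta,\alpha>0$ there are $h_0>0$ and a randomized
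procedure, running in time polynomial in $m$, whose output is a list of quartets with
the following properties.
\begin{enumerate}
\item[(a)] For every latent tree $T$ and every distribution in $\cM(T)$, with
probability at least $1-\alpha$ all listed quartets are true in $T$.
\item[(b)] For every model in $\cC(D,K,h_0)$, with probability at least $1-\alpha$ the
list is $\eta$-correct.
\end{enumerate}
\item[(ii)] Let $n<4D+1$. There are $K,c>0$ such that for every $h>0$ one can find $m$
and $p,q,r,s\in[m]$ with the following property. Every rule for deciding between
$pq|rs$ and $pr|qs$ errs with probability at least $c$ under some model in
$\cC(D,K,h)$ in which the true one of the two is $1$-separated.
\end{enumerate}
\end{theorem}

Part (a) places no condition on the parameters. The procedure finds out from the data
whether it can be trusted, and otherwise returns an empty list. Rejecting $T$ when it
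contradicts a listed quartet gives the first half of the next result. The second half
is proved together with Theorem~\ref{thm:U}(ii).

\begin{corollary}\label{cor:test}
Consider testing $\cM(T)$ against those models in $\cC(D,K,h)$ that have an
$\eta$-separated quartet contradicted by $T$. If $n\ge4D+1$, then for all
$K,\eta,\alpha>0$, all $h\le h_0$ and every $T$ there is a test with level $\alpha$ and
power at least $1-\alpha$. If $n<4D+1$ and $\eta\le1$, there are $K,c>0$ such that for
every $h>0$ and some $T$, the two maximal error probabilities of any test sum to at
least $c$.
\end{corollary}

If the variances are known, we may take them to be one. This saves exactly one sample,
and much more than the topology can then be recovered.

\begin{theorem}[Known variances]\label{thm:K}
Fix $n$ and $D\ge1$, and consider only models with unit variances.
\begin{enumerate}
\item[(i)] Let $n\ge4D$. For all $K,\eta,\alpha>0$ there are $h_0>0$ and a
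polynomial-time procedure that returns a matrix $\hat\Sigma$ and a list of quartets.
For every model in $\cC(D,K,h_0)$, with probability at least $1-\alpha$, the list is
$\eta$-correct and $\|\hat\Sigma-\Sigma\|_\infty\le\eta$, where $\Sigma=(\rho_{pq})$.
\item[(ii)] If $n<4D$, the conclusion of Theorem~\ref{thm:U}(ii) holds. In particular,
for that $K$, no estimator of $\Sigma$ is uniformly consistent in $\|\cdot\|_\infty$
over $\cC(D,K,h)$ as $h\to0$.
\end{enumerate}
\end{theorem}

The numbers have a simple explanation. The samples map $\TT$ into $\R^n$, and the map
is as rough as Brownian motion, so the image has dimension $2D$ when there is room.
Two distant parts of the image can touch when $2D+2D>n$. A point of contact cannot be
told from a short edge, and the tree is then ambiguous. Without contacts, the tree can
be traced through the cloud of points $\bx_p$. Unknown variances hide the lengths of
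these vectors and remove one dimension. Both examples above have integer $4D$, so the
exact answer depends on the critical case, which is the main technical difficulty.

\section{Testing a densely observed tree}\label{sec:test}

Write $\angle(p,q)=\angle(\bx_p,\bx_q)$. Its cosine is the absolute value of the
uncentered sample correlation $\hat\rho_{pq}$.

\subsection{An algebraic test}

If $T$ contradicts $pq|rs$, then $\rho_{pr}^2\ge\rho_{pq}^2\rho_{rs}^2$ on $\cM(T)$,
because one can walk from $p$ to $r$ through a node common to the two paths. Hence
\begin{equation}\label{eq:ineq}
1-\rho_{pr}^2\le(1-\rho_{pq}^2)+(1-\rho_{rs}^2).
\end{equation}
This inequality is weaker than the constraints in \citet{LD}. However, under a densely
observed alternative, one contradicted quartet of fixed separation forces an extreme
violation of \eqref{eq:ineq} for some other four variables. Define
\[
\mathcal T=\max\frac{1-\hat\rho_{pr}^2}{(1-\hat\rho_{pq}^2)+(1-\hat\rho_{rs}^2)},
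\]
where the maximum is over the quartets with $p\ne q$ that $T$ contradicts. Let $\kappa$
be the ratio of the upper to the lower $\alpha/(2m^2)$-quantile of $\chi^2_{n-1}$.

\begin{proposition}\label{prop:alg}
Fix $n\ge2$ and $\alpha\in(0,1)$. The test that rejects when $\mathcal T>\kappa$ has
level $\alpha$ on all of $\cM(T)$. Fix $\eta>0$, and consider alternatives of mesh $h$
with an $\eta$-separated quartet that $T$ contradicts. The power tends to one,
uniformly, as $h\,m^{4/(n-1)}\log m\to0$.
\end{proposition}

This test has no tuning parameters, and it is consistent when $m=O(h^{-D})$ and
$n>4D+1$. The next procedure removes the restriction on $m$ and covers $n=4D+1$.

\subsection{Rotation test}\label{sec:rot}

Put $k=n-1$. The procedure of Theorem~\ref{thm:U} uses constants $K_1,L,t,u$, which the
proof chooses in terms of $n,K,\eta,\alpha$ alone.
\begin{enumerate}
\item For each $j\ge0$, greedily select a maximal set of variables whose pairwise angles
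exceed $2^{-j}$. If one of these sets has more than $K_12^{5kj/8}$ elements, return the
empty list.
\item Draw independent Haar distributed orthogonal $n\times n$ matrices $g_1,\dots,g_L$.
If $\angle(g_l\bx_p,\bx_q)\le t$ for some $l,p,q$, return the empty list.
\item Let $G$ be the graph on $[m]$ that joins $p$ and $q$ when $\angle(p,q)\le t$. Let
$\hat P(p,q)$ be the set of $i\in[m]$ such that every walk from $p$ to $q$ in $G$ visits
a vertex within angle $u$ of $i$. List $pq|rs$ if $\hat P(p,q)\cap\hat P(r,s)=\emptyset$.
\end{enumerate}
Step 1 checks that the point cloud has low dimension. Step 2, a rotation test in the
spirit of \citet{Langsrud}, checks that the cloud is too thin to be hit by accident.
Step 3 estimates each path as the set of places that cannot be bypassed. Only
$O(\log m)$ values of $j$ matter in Step 1, and Step 3 requires one computation of
connected components for each $i$.

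\subsection{Estimating correlations}\label{sec:est}

Suppose that the variances are one. Form the graph on the $2m$ points $\pm\bx_p$ that
joins points at distance at most $t$. With high probability it has two components, each
containing one point $\hat c_p\bx_p$, $\hat c_p=\pm1$, for every $p$. Let $G$ be either
component. If the graph is not of this form, the output is arbitrary.

For a real function $f$ on an ordered set, let $V_u(f)$ be the largest $j$ for which
there are points $y_0<\dots<y_j$ such that the increments $f(y_i)-f(y_{i-1})$ alternate
in sign and are at least $u$ in absolute value. For a walk in $G$, take $f$ to be the
first coordinate of its successive vertices. Set
\begin{equation}\label{eq:est}
\hat\delta(p,q)=\frac{u^2}{2}\,\min_{\text{walks from $p$ to $q$}}V_u(f),
\qquad
\hat\Sigma_{pq}=\hat c_p\hat c_q\,e^{-\hat\delta(p,q)} .
\end{equation}
This is an estimate of quadratic variation that needs no time parameter. The count
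$V_u$ can be computed in one pass that remembers a direction and at most two running
extrema. The minimum in \eqref{eq:est} is therefore a shortest path problem on $O(m^3)$
states. We list the quartets for which \eqref{eq:gap}, evaluated at $\hat\delta$, exceeds
$\eta/2$.

\begin{remark}
The tests of \citet{LD} and \citet{SDL} estimate each constraint from the variables that
appear in it, and so need a growing sample to estimate it consistently. Here the
information about four given variables comes from all the variables that lie between
them, although the analyst is not told which ones those are.
\end{remark}

\section{Random binary trees}\label{sec:random}

Let $T$ be uniform among the unrooted binary trees with $m$ labelled leaves, and observe
the leaves only. Give the edges positive correlations whose lengths are independent and
exponential with mean $m^{-1/2}$. A typical path has on the order of $\sqrt m$ edges, so
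this is the scaling under which the correlation of two typical leaves tends neither to
zero nor to one. Probabilities in the next theorem refer to both the tree and the data.

\begin{theorem}\label{thm:R}
In this random model, let all variances be one and let $m\to\infty$ with $n$ fixed.
\begin{enumerate}
\item[(i)] If $n\ge8$, there are estimators with $\|\hat\Sigma-\Sigma\|_\infty\to0$ in
probability. For each $\eta>0$ there are lists that are $\eta$-correct with probability
tending to one.
\item[(ii)] If $n\le7$, there is $c>0$ such that the following holds for all large $m$.
Every estimator has $\|\hat\Sigma-\Sigma\|_\infty>c$ with probability at least $c$, and
every list fails to be $c$-correct with probability at least $c$.
\end{enumerate}
With arbitrary unknown variances, the statement about lists in (i) holds for $n\ge9$.
\end{theorem}

\section{Discussion}\label{sec:disc}

For densely observed trees, the sample size needed to test or learn the tree at a fixed
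resolution is determined by its dimension and not by the number of variables. Density is
a real restriction on the statements about power and estimation. It means that every
point of the tree is highly correlated with some observed variable. This fails for a star
with loadings bounded away from perfect correlation, and for an ultrametric tree of fixed
height observed at its leaves. Our results also concern a fixed resolution $\eta$ and not
the recovery of every edge.

Known variances cannot be dropped from Theorem~\ref{thm:K}(i). Already on a segment,
Ornstein--Uhlenbeck processes with different correlation lengths have equivalent laws
when their variances are suitably matched \citep{Ying}.

Several questions remain open. Our proof gives no useful value of $h_0$ in the critical
case, and we have not calibrated the constants in Section~\ref{sec:rot} or run
experiments. For the particular random model of Section~\ref{sec:random} with unknown
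variances, we do not know whether eight samples suffice. It would also be useful to allow
non-Gaussian innovations.

\section{Supplementary material}\label{sec:supp}

\subsection{Preliminaries}

The probability of any event is continuous in the positive definite covariance matrix.
When proving statements about the level, we may therefore assume that all edge
correlations are nonzero. Signs can be absorbed into the nodes of a tree, so
\[
\bx_p=c_pZ(p),\qquad c_p\ne0,
\]
where $Z:\TT\to\R^n$ is a continuous centered Gaussian field whose coordinates are
independent with covariance $e^{-\delta(x,y)}$. Unit variances mean $c_p=\pm1$. The field
$Z$ is Markov on $\TT$.

Given a root $o$, put $W(x)=e^{\delta(o,x)}Z(x)$. Comparing covariances shows that
$W(x)-W(o)$ is the integral over $[o,x]$ of an $\R^n$-valued white noise, independent of
$W(o)$, with intensity $2e^{2\delta(o,\cdot)}$ per unit length. Under \eqref{eq:cover} the
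diameter of $\TT$ is at most $2K$, so this intensity lies between $2$ and $C$.

A \emph{subtree} is a closed connected subset of $\TT$. Closed balls are subtrees.
Subtrees inherit \eqref{eq:cover}, because the nearest point projection onto a subtree
does not increase distances. We use two more elementary facts.
\begin{enumerate}
\item[(P1)] If $p=i_0,i_1,\dots,i_N=q$, then the geodesics $[i_{l-1},i_l]$ cover $[p,q]$,
and they first reach the points of $[p,q]$ in their natural order.
\item[(P2)] If the mesh is at most $h$, every geodesic has a \emph{chain}: choose points
along it, in order and at most $h$ apart, and replace each by a nearest observed node.
Consecutive nodes of the chain are at most $3h$ apart.
\end{enumerate}
We also use two inequalities for a centered Gaussian measure. The probability of an
intersection of closed symmetric convex sets is at least the product of their
probabilities \citep{Royen}. Adding independent noise cannot increase the probability of
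such a set \citep{Anderson}.

\begin{lemma}\label{lem:reg}
Suppose that $S\subset\TT$ can be covered by $K'\epsilon^{-D'}$ balls of radius $\epsilon$
for all $\epsilon\le1$. For each $\alpha>0$ there is $R=R(n,D',K',\alpha)$ such that, with
probability at least $1-\alpha$,
\[
|Z(x)|\le R,\qquad |Z(x)-Z(y)|\le R\,\delta(x,y)^{2/5}\qquad(x,y\in S).
\]
If $n>5D'/2$, we may also require $|Z|\ge1/R$ on $S$.
\end{lemma}

\begin{proof}
We have $\E|Z(x)-Z(y)|^2\le2n\delta(x,y)$. The entropy bound of \citet{Dudley} gives
$\E\sup_S|Z|\le C$ and
$\E\sup_{\delta(x,y)\le\epsilon}|Z(x)-Z(y)|\le C\sqrt{\epsilon\log(2/\epsilon)}$. Divide by
$\epsilon^{2/5}$, sum over dyadic $\epsilon$, and apply Markov's inequality. On the
resulting event, $\inf_S|Z|<\epsilon^{2/5}$ implies $|Z|\le C\epsilon^{2/5}$ at one of
$K'\epsilon^{-D'}$ fixed points of $S$. This has probability at most
$C\epsilon^{2n/5-D'}$.
\end{proof}

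Since $\sin\angle(z,z')\le|z-z'|/|z|$, the three bounds together give
$\angle(Z(x),Z(y))\le2R^2\delta(x,y)^{2/5}$.

\subsection{Proof of Proposition~\ref{prop:alg}}

Regressing $Z(p)$ on $Z(q)$ shows that, for $p\neq q$,
\begin{equation}\label{eq:pivot}
(1-\hat\rho_{pq}^2)\,|Z(p)|^2/(1-\rho_{pq}^2)\sim\chi^2_{n-1}.
\end{equation}
With probability at least $1-\alpha$, all these variables lie between the two quantiles
$\kappa_-<\kappa_+$ that define $\kappa$. Suppose that $T$ contradicts $pq|rs$, and let
$M=\max(|Z(p)|^2,|Z(r)|^2)$. On $\cM(T)$, inequality \eqref{eq:ineq} then gives
\[
(1-\hat\rho_{pr}^2)M\le\kappa_+\{(1-\rho_{pq}^2)+(1-\rho_{rs}^2)\}
\le\kappa M\{(1-\hat\rho_{pq}^2)+(1-\hat\rho_{rs}^2)\}.
\]
This proves the claim about the level.

Now let $pq|rs$ be $\eta$-separated under the alternative and contradicted by $T$. We may
assume $p\ne q$. Take chains for $[p,q]$ and $[r,s]$ in the true tree. By (P1), applied in
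$T$, there are consecutive nodes $a\ne a'$ of the first chain and $b,b'$ of the second such
that $T$ contradicts $aa'|bb'$. They satisfy $\delta(a,a'),\delta(b,b')\le3h$ and
$\delta(a,b)\ge\eta-2h$. These nodes do not depend on the data, so \eqref{eq:pivot} gives
$1/\mathcal T=O_P(h)$. Finally, $\kappa\le Cm^{4/(n-1)}\log m$. \qed

\subsection{A covering lemma in the critical dimension}

The oscillation of $W$ on a set is the diameter of the image of that set. A cover at a
single scale makes the sum in the next lemma bounded. We need it to be small.

\begin{lemma}\label{lem:cover}
For every $\zeta>0$ there is $N=N(\zeta,n,D,K)$ with the following property. Let $\TT$
satisfy \eqref{eq:cover}, with any root, and let $A,B$ be subtrees, possibly equal. There
are a random cover of $A\times B$ by at most $N$ sets $A_i\times B_i$ and random numbers
$\varrho_i$, all determined by the white noise on $A\cup B$, such that $\varrho_i$ bounds the
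diameters of $A_i$ and $B_i$ and the oscillation of $W$ on each of them, and
\[
\E\sum_i\varrho_i^{4D}\le\zeta .
\]
\end{lemma}

\begin{proof}
\emph{Cells.} For $j\ge0$ let $\cN_j$ be a $2^{-j}$-net of $A$ with at most $K2^{jD}$
points. Give each point of $\cN_{j+1}$ a parent in $\cN_j$ within distance $2^{-j}$. For
$v\in\cN_j$, let the \emph{cell} $Q(v)$ be the closure of the union of $\{v\}$ and the
segments that join each strict descendant of $v$ to its parent. It is a subtree of diameter
at most $4\cdot2^{-j}$, and it contains the cells of the children of $v$. The cells of one
level cover $A$, since their union is closed and contains all finer nets.

Let $n_i(v)$ be the number of descendants of $v$ at level $j+i$, with $n_0(v)=1$. Put
\[
M(v)=\sum_{i\ge0}4^{-iD}n_i(v)\ge1,\qquad \sigma(v)=2^{-j/2}M(v)^{1/(8D)}.
\]
Then
\begin{equation}\label{eq:M}
\sum_{v\in\cN_j}M(v)\le2K2^{jD},\qquad
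\sigma(v')\le2^{-i/4}\sigma(v)\quad\text{if $v'$ is a descendant of $v$ at level $j+i$.}
\end{equation}
The second bound follows from $M(v')\le4^{iD}M(v)$. Let $\omega(v)$ be the oscillation of
$W$ on $Q(v)$. We claim that, for every $\beta>0$,
\begin{equation}\label{eq:small}
\E\,\omega(v)^{8D}\le C\sigma(v)^{8D},\qquad
P\{\omega(v)\le\beta\sigma(v)\}\ge\pi_\beta>0,
\end{equation}
where $\pi_\beta$ depends only on $\beta,n,D,K$.

To see this, put $z_i=4^{iD}M(v)\ge n_i(v)$. We have $\omega(v)\le2\sum_{i\ge1}O_i$, where
$O_i$ is the largest oscillation on the segments that join the descendants at level $j+i$
to their parents. Each such oscillation is stochastically at most $C2^{-(j+i)/2}\Theta$,
where $\Theta$ is the oscillation of a standard Brownian motion in $\R^n$ over $[0,1]$. The
$L^{8D}$ norm of $O_i$ is thus at most
$C2^{-(j+i)/2}z_i^{1/(8D)}=C2^{-i/4}\sigma(v)$, which gives the first claim. For the
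second, it suffices that $O_i\le c\beta2^{-i/4}\sigma(v)$ for all $i$. By Royen's
inequality this has probability at least
\[
\prod_{i\ge1}P\{\Theta\le c\beta z_i^{1/(8D)}\}^{z_i}\ \ge\ \exp\Big(-C_\beta\sum_{i\ge1}z_i^{-1}\Big)\ \ge\ e^{-C_\beta}.
\]
Here we used $-\log P\{\Theta\le c\beta z^{1/(8D)}\}\le C_\beta z^{-2}$ for $z\ge1$. Make the
same construction in $B$, whose net points we denote by $w$.

\emph{Cheap pairs.} Fix $\gamma,\beta>0$ and a large even integer $J$. Give every net point
of level $J$ the mass $2^{-JD}$, and let $\mu(v)$ be the total mass of the descendants of
$v$ at level $J$. Call $v\in\cN_j$ \emph{heavy} if $\mu(v)\ge\gamma2^{-jD}M(v)$. By
\eqref{eq:M}, the points of any one level that are not heavy carry mass at most $2K\gamma$.
For $v,w$ of the same level $j\in(J/2,J]$, put
\[
\sigma(v,w)=2^{-j/2}\{M(v)M(w)\}^{1/(4D)}\ge\max\{\sigma(v),\sigma(w)\}.
\]
Call $(v,w)$ \emph{cheap} if both points are heavy and
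$\omega(v),\omega(w)\le\varrho:=3\beta\sigma(v,w)$. For large $J$, this $\varrho$ also bounds
the diameters of the two cells. Moreover,
\[
\varrho^{4D}\le(3\beta)^{4D}\gamma^{-2}\mu(v)\mu(w).
\]
Put $Q(v)\times Q(w)$ in the cover for each cheap pair that has no cheap pair of strict
ancestors. These pairs have disjoint nonempty sets of descendant pairs at level $J$. They
therefore contribute at most $(3\beta)^{4D}\gamma^{-2}K^2$ to $\sum_i\varrho_i^{4D}$.

\emph{Most pairs have a cheap ancestor.} By Markov's inequality, all pairs of level $J$,
apart from a set of product mass at most $C\gamma$, have two heavy ancestors at no fewer
than $J/4$ of the levels in $(J/2,J]$. Fix such a pair. Among those levels choose
$j_1<\dots<j_I$ with gaps at least $\sqrt J$ and $I\ge c\sqrt J$. At level $j_l$, let $S_l$
be the union of the two ancestral cells, $\omega_l$ the larger of their oscillations, and
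$\sigma_l$ the value of $\sigma(\cdot,\cdot)$.

For $l<I$, let $\omega_l'$ be $\omega_l$ computed with the white noise on $S_{l+1}$ set to
zero. It depends only on the noise on $S_l\setminus S_{l+1}$, so the $\omega'_l$ are
independent. The intersection of a geodesic with $S_{l+1}$ splits into at most two
segments, each within one cell. Hence
\[
\omega_l\le\omega_l'+2\omega_{l+1}.
\]
By \eqref{eq:small} and the inequalities of Anderson and Royen,
$P(\omega_l'\le\beta\sigma_l)\ge\pi_\beta^2$. Consider the first $l$ at which this event
occurs. Given the value of $l$, the noise on $S_{l+1}$ has its original law. By
\eqref{eq:M} and \eqref{eq:small}, the conditional probability of
$\omega_{l+1}>\beta\sigma_l$ is then at most $C\beta^{-1}2^{-\sqrt J/4}$. If instead
$\omega_{l+1}\le\beta\sigma_l$, the ancestors at level $j_l$ are cheap. Our pair is thus left
uncovered with probability at most
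\[
(1-\pi_\beta^2)^{I-1}+C\beta^{-1}2^{-\sqrt J/4}=o(1)\qquad(J\to\infty).
\]

\emph{The remaining pairs.} For each uncovered pair of level $J$, add $Q(v)\times Q(w)$ to
the cover, with $\varrho=4\cdot2^{-J/2}+\omega(v)+\omega(w)$. The expected number of these
pairs is at most $2^{2JD}(C\gamma+o(1))$. By \eqref{eq:M} and \eqref{eq:small}, the sum of
$\E\varrho^{8D}$ over all pairs of level $J$ is at most $C2^{-2JD}$. The Cauchy--Schwarz
inequality now gives
\[
\E\sum_i\varrho_i^{4D}\le(3\beta)^{4D}\gamma^{-2}K^2+C(\gamma+o(1))^{1/2}.
\]
Choose $\gamma$, then $\beta$, then $J$. The cover has at most $K^22^{2JD}$ members.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:U}(i)}

The classes grow with $D$, so we may assume $4D=k=n-1$. It suffices to bound the error
probabilities by $10\alpha$, with $\alpha\le1/2$. By Lemma~\ref{lem:reg} and
\eqref{eq:cover}, we can fix $K_1$ so that every model in $\cC(D,K)$ passes Step 1 with
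probability at least $1-\alpha$; note that $5D/2=5k/8$.

Call a latent tree model \emph{admissible} if it passes Step 1 with probability at least
$\alpha$. All models in $\cC(D,K)$ are admissible, and (a) is trivial for models that are
not. The first lemma shows that admissibility alone implies regularity.

\begin{lemma}\label{lem:adm}
There are $C$ and $R'$, depending only on $n,K_1,\alpha$, such that in every admissible
model the observed nodes can be covered by $C\epsilon^{-5k/6}$ balls of radius $\epsilon$
for all $\epsilon\le1$, and with probability at least $1-2\alpha$,
\begin{equation}\label{eq:mod}
\angle(p,q)\le R'\delta(p,q)^{2/5}\qquad\text{for all }p,q\in[m].
\end{equation}
\end{lemma}

\begin{proof}
Decompose $Z(q)$ along $Z(p)$ and orthogonally to it. This shows that $\tan\angle(p,q)$ is
stochastically at least $(1-\rho_{pq}^2)^{1/2}\chi_k/(\chi_n+\chi_1)$, with independent chi
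variables. For $0<z\le1$ it follows that
\[
P\{\angle(p,q)\le z\}\le C\psi_z(p,q),\qquad
\psi_z(p,q)=\min\Big\{1,\Big(\frac{z^2}{\min\{1,\delta(p,q)\}}\Big)^{k/2}\Big\}.
\]
If Step 1 is passed, the variables fall into at most $Cz^{-5k/8}$ groups of angular
diameter at most $z$. Let $\mu$ be a nonrandom measure on $[m]$ with total mass $|\mu|$.
Applying Cauchy--Schwarz to the masses of the groups and taking expectations gives
\begin{equation}\label{eq:energy}
\alpha|\mu|^2\le Cz^{-5k/8}\sum_{p,q}\psi_z(p,q)\mu(p)\mu(q).
\end{equation}

First let $\mu$ count $N$ observed nodes at pairwise distances at least $\epsilon$. Then
$\alpha N^2\le Cz^{-5k/8}(N+N^2z^k\epsilon^{-k/2})$. Taking $z=c\epsilon^{4/3}$ with $c$ small
gives $N\le C\epsilon^{-5k/6}$, which is the covering bound. By Lemma~\ref{lem:reg}, there is
an event $H$ of probability at least $1-\alpha$ on which
$|Z(p)-Z(q)|\le R\delta(p,q)^{2/5}$ for all $p,q$.

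Next let $\mu(p)$ be the probability that $H$ occurs and $p$ is the smallest index with
$|Z(p)|\le z$. For $z^2\le\epsilon\le1$, the ball of radius $\epsilon$ around $p$ has mass at
most $P\{|Z(p)|\le z+R\epsilon^{2/5}\}\le C\epsilon^{2k/5}$. Summing over dyadic distances
gives $\sum_q\psi_z(p,q)\mu(q)\le Cz^{4k/5}$. Since $4/5>5/8$, inequality \eqref{eq:energy}
shows that $|\mu|\le\alpha$ for a small constant $z$. Thus, with probability at least
$1-2\alpha$, the event $H$ occurs and $\min_p|Z(p)|>z$. This implies \eqref{eq:mod}.
\end{proof}

\begin{lemma}\label{lem:rot}
In every admissible model, for all $t>0$, $L\ge1$ and $\epsilon>0$,
\[
P\{\text{Step 2 is passed, and some $p,q$ have }\angle(p,q)\le t\text{ and }\delta(p,q)>\epsilon\}\le C_\epsilon L^{-1/2}.
\]
\end{lemma}

\begin{proof}
Cover the observed nodes by $C_\epsilon$ balls of radius $\epsilon/8$. A pair with
$\delta(p,q)>\epsilon$ lies in two balls $A,B$ at distance at least $\epsilon/2$. Fix such
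balls, let $a\in A$ and $b\in B$ be their closest points, and put $\rho=e^{-\delta(a,b)}$.
Let $g_0$ be the identity. Say that $g_l$ \emph{hits} if $\angle(g_lZ(p),Z(q))\le t$ for
some observed $p\in A$ and $q\in B$. We must bound the probability that $g_0$ hits and
$g_1,\dots,g_L$ do not.

If the fields on $A$ and $B$ were independent, rotation invariance would make the $L+1$
indicators exchangeable, and this probability would be at most $1/(L+1)$. By the Markov
property, the density of the true joint law with respect to the product law is the
corresponding density of $(Z(a),Z(b))$. Its second moment under the product law is
$(1-\rho^2)^{-n}\le C_\epsilon$. Apply Cauchy--Schwarz and sum over the pairs of balls.
\end{proof}

\begin{lemma}\label{lem:thin}
For fixed $L$, the probability of passing Step 2 tends to one as $t\to0$, uniformly over
$\cC(k/4,K)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cover} with $A=B=\TT$, and pick $(x_i,y_i)\in A_i\times B_i$. The
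vectors $W(x)$ and $Z(x)$ span the same line, and $|W|\ge|Z|$. If $|Z|\ge1/R$ on $\TT$ and
$g_l$ causes a failure, then $\angle(g_lW(x_i),W(y_i))\le t+CR\varrho_i$ for some $i$. Given
the data, this has probability at most $C\sum_i(t+R\varrho_i)^k$. Step 2 therefore fails with
probability at most
\[
P\{\inf|Z|<1/R\}+CL(R^k\zeta+Nt^k),
\]
where $C$ depends only on $n$. Choose $R$ by Lemma~\ref{lem:reg}, then $\zeta$, then $t$.
\end{proof}

We now fix the remaining constants. Lemmas~\ref{lem:rot} and~\ref{lem:thin}, applied with a
large auxiliary number of rotations, give $u>0$ such that in $\cC(D,K)$, with probability at
least $1-\alpha$,
\begin{equation}\label{eq:sep}
\angle(p,q)\le u\ \Longrightarrow\ \delta(p,q)\le\eta/4\qquad\text{for all }p,q.
\end{equation}
Choose $\epsilon_0$ with $R'(2\epsilon_0)^{2/5}\le u$, and then $L$ with
$C_{\epsilon_0}L^{-1/2}\le\alpha$. Choose $t$ so that Step 2 is passed with probability at
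least $1-\alpha$ in $\cC(D,K)$. Finally, take $h_0<\eta/4$ with $R'(3h_0)^{2/5}\le t$.

\emph{Proof of (a).} Let the model be admissible. Outside an event of probability $3\alpha$,
either the list is empty, or \eqref{eq:mod} holds and every edge of $G$ joins nodes at
distance at most $\epsilon_0$. Assume the latter, and suppose that $[p,q]$ and $[r,s]$ share
a point $x$. If $G$ has no walk from $p$ to $q$, then $\hat P(p,q)=[m]$, which meets
$\hat P(r,s)$ in $r$. The same argument applies with the pairs exchanged. Otherwise, by (P1),
every walk from $p$ to $q$ and every walk from $r$ to $s$ visits a vertex within distance
$\epsilon_0$ of $x$. Let $i$ be one such vertex. By \eqref{eq:mod}, all the others are within
angle $u$ of $i$, so $i\in\hat P(p,q)\cap\hat P(r,s)$. In all cases $pq|rs$ is not listed.

\emph{Proof of (b).} With probability at least $1-5\alpha$, Steps 1 and 2 are passed and
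\eqref{eq:mod} and \eqref{eq:sep} hold. A chain for $[p,q]$ is then a walk in $G$. Each
$i\in\hat P(p,q)$ is within angle $u$ of a node of this chain, and so within distance
$\eta/4+h_0<\eta/2$ of $[p,q]$. Hence every $\eta$-separated quartet is listed. Together
with (a), this proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:K}(i)}

We may assume $4D=n$. The limits in the next two lemmas are uniform over $\cC(D,K)$.

\begin{lemma}\label{lem:inj}
For fixed $\epsilon>0$, the probability that some $x,y\in\TT$ satisfy $\delta(x,y)>\epsilon$
and $\min_\pm|Z(x)\pm Z(y)|\le t$ tends to zero as $t\to0$.
\end{lemma}

\begin{proof}
As in Lemma~\ref{lem:rot}, it suffices to consider $x\in A$ and $y\in B$ for two balls whose
closest points $a,b$ are at distance at least $\epsilon/2$. Root the tree at $b$. The vector
$\xi=W(a)-W(b)$ has density at most $\epsilon^{-n/2}$. It is independent of $W(b)$ and of the
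noise on $A\cup B$, on which we condition. The event in question implies
\[
|\xi+F_\pm(x,y)|\le Ct,\qquad F_\pm(x,y)=\{W(x)-\xi\}\pm e^{\delta(b,x)-\delta(b,y)}W(y),
\]
and $F_\pm$ is fixed by the conditioning. Take the cover from Lemma~\ref{lem:cover}. If
$|W|\le R$ on $B$, with $R\ge1$, then $F_\pm$ varies by at most $CR\varrho_i$ on
$A_i\times B_i$. The probability is therefore at most
$P\{\sup_B|W|>R\}+C_\epsilon(R^n\zeta+Nt^n)$. Choose $R$, then $\zeta$, then $t$.
\end{proof}

\begin{lemma}\label{lem:lln}
Let $f_{xy}$ be the first coordinate of $Z$ along $[x,y]$. As $u\to0$,
\[
\sup_{x,y\in\TT}\big|\tfrac12u^2V_u(f_{xy})-\delta(x,y)\big|\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
For continuous $f$, the value $V_u(f)$ is the number of steps completed by the following
greedy rule. The first step ends when the range of $f$ reaches $u$. After a rise, the next
step ends when $f$ is $u$ below its maximum since the previous step; after a fall, the rule
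is symmetric. The successive extrema form an alternating sequence, and by induction the
$j$th increment of any alternating sequence ends no earlier than the $j$th step.

Let $f$ be $\sqrt2$ times a Brownian motion. The strong Markov property and L\'evy's theorem
on the running maximum show that the steps after the first have independent durations, each
distributed as $u^2/2$ times the exit time of Brownian motion from $[-1,1]$; compare
\citet{NP}. The first duration is stochastically smaller. The exit time has mean one and an
exponential tail. By Chernoff's bound, on an interval of length $\ell\le2K$,
\begin{equation}\label{eq:chernoff}
P\{|\tfrac12u^2V_u(f)-\ell|>\zeta\}\le C_\zeta\exp(-c_\zeta/u^2).
\end{equation}
For fixed $x,y$, the process $f_{xy}$ is an Ornstein--Uhlenbeck process. By Girsanov's
formula, its density given $f(0)$, with respect to the Brownian law just considered, is
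\[
\exp\Big\{\tfrac14f(0)^2-\tfrac14f(\ell)^2+\tfrac12\ell-\tfrac14\int_0^\ell f^2\Big\}\le e^{f(0)^2/4+K}.
\]
So \eqref{eq:chernoff} holds for $f_{xy}$, up to a constant, on the event of
Lemma~\ref{lem:reg}.

Apply this at the levels $u\pm2Ru^2$ to all pairs from a $u^5$-net, of which there are at
most $K^2u^{-10D}$. Given $x,y$, let $x',y'$ be nearest net points. In a tree, the linear
parametrizations of $[x,y]$ and $[x',y']$ stay within $u^5$ of each other. The corresponding
values of $Z$ differ by at most $Ru^2$, and thus
$V_{u+2Ru^2}(f_{x'y'})\le V_u(f_{xy})\le V_{u-2Ru^2}(f_{x'y'})$. The lemma follows.
\end{proof}

Fix $R$ by Lemma~\ref{lem:reg}, and then $u$ so small that, with high probability,
$\frac12u^2V_{u\pm u^2}(f_{xy})$ is within $\eta/8$ of $\delta(x,y)$ for all $x,y$. Choose
$\epsilon_0$ with $2R\epsilon_0^{2/5}\le\min(u^2,1/R)$. Choose $t<1/R$ by Lemma~\ref{lem:inj}
for $\epsilon_0$, and $h_0\le\epsilon_0$ with $R(3h_0)^{2/5}\le t$. These choices can be made
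so that the exceptional events have total probability at most $\alpha$. We work outside them.

Every edge of the graph in Section~\ref{sec:est} joins nodes at distance at most
$\epsilon_0$. No edge joins $Z(p)$ to $-Z(q)$, since that would give
$2|Z(p)|\le t+R\epsilon_0^{2/5}<2/R$. Chains are walks in the graph. The two components are
therefore $\{Z(p)\}$ and $\{-Z(p)\}$, and $\hat c_p\hat c_q=c_pc_q$ is the sign of
$\rho_{pq}$.

By (P1), every walk from $p$ to $q$ passes within $\epsilon_0$ of all points of $[p,q]$, in
order. Its count is thus at least $V_{u+u^2}(f_{pq})$. The count of a chain is at most
$V_{u-u^2}(f_{pq})$. Hence $|\hat\delta(p,q)-\delta(p,q)|\le\eta/8$ for all $p,q$. This gives
$\|\hat\Sigma-\Sigma\|_\infty\le\eta$, and by \eqref{eq:gap} the list is $\eta$-correct. \qed

\subsection{Proof of the lower bounds in Section~\ref{sec:char}}

\emph{Linking two trees.} Let $\mathbb Q$ be the law of independent copies of the field $Z$
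on two metric trees $A$ and $B$ of bounded diameter. For $a\in A$, $b\in B$,
$\lambda\in[1/2,2]$ and small $\tau>0$, put
\[
\Lambda_{ab\lambda}=\varphi_\tau(Z(b)-\lambda Z(a)).
\]
We add an edge from $a$ to $b$ in one of two ways.
\begin{enumerate}
\item[(K)] Give the edge the correlation $\lambda=\sqrt{1-\tau}$. The variances remain one,
and the density with respect to $\mathbb Q$ is $\Lambda_{ab\lambda}/\varphi_1(Z(b))$.
\item[(U)] For $\lambda\in[1,2]$, take the law with density
$\{2\pi(1+\lambda^2+\tau)\}^{n/2}\Lambda_{ab\lambda}$. It has independent, identically
distributed Gaussian coordinates and is Markov on the linked tree. It is obtained from
$\mathbb Q$ by conditioning on $Y=Z(b)-\lambda Z(a)+\sqrt\tau\,\xi=0$, with $\xi$ an
independent standard normal vector.
\end{enumerate}
In both cases the density is at least $\Lambda_{ab\lambda}$. The expectation
$\E_{\mathbb Q}\Lambda_{ab\lambda}\Lambda_{a'b'\lambda'}$ is the joint density at zero of two
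such vectors $Y,Y'$, formed with independent $\xi,\xi'$. It equals
$(2\pi)^{-n}\Delta^{-n/2}$, where
\[
\Delta=(1+\lambda^2+\tau)(1+\lambda'^2+\tau)-\big(e^{-\delta(b,b')}+\lambda\lambda'e^{-\delta(a,a')}\big)^2 .
\]
Since $(1+\lambda^2)(1+\lambda'^2)=(1+\lambda\lambda')^2+(\lambda-\lambda')^2$, we obtain
\begin{equation}\label{eq:two}
c\le\E_{\mathbb Q}\Lambda_{ab\lambda}\Lambda_{a'b'\lambda'}
\le C\{\tau+\delta(a,a')+\delta(b,b')+(\lambda-\lambda')^2\}^{-n/2}.
\end{equation}

\emph{The pieces.} If $D=1$, let $F$ be a unit segment rooted at an end, and let $\nu$ be
uniform on $\lceil1/\tau\rceil$ equally spaced nodes. If $D>1$, let $F$ be the rooted binary
tree with $2^j$ edges of length $2^{-j/D}$ in generation $j$, stopped at the last generation
in which this length is at least $\tau$. Let $\nu$ then be uniform on the leaves. In both
cases, uniformly in $\tau$, the tree $F$ satisfies \eqref{eq:cover}, and a ball of radius
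$\epsilon\ge\tau$ has $\nu$-mass at most $C\epsilon^D$. For the covering bound when $D>1$,
take $2^{-j/D}\asymp\epsilon$. The first $j$ generations have total length
$O(\epsilon^{1-D})$, and the rest consists of at most $2^j$ subtrees of diameter
$O(\epsilon)$.

Form $A$ from two unit segments $[q,p]$ and $[p,r]$, with a copy $F_0$ of $F$ rooted at $r$
and a copy $F_1$ rooted at $q$. Let $B$ be a third copy, with root $s$. Subdivide all edges
into lengths at most $\tau$ and observe every node. Under prior $i\in\{0,1\}$, draw $a\in F_i$
and $b\in B$ independently from $\nu$ and link them. Use (K) for Theorem~\ref{thm:K}, and use
(U) with an independent $\lambda$, uniform on $[1,2]$, for Theorem~\ref{thm:U}.

We check that these models lie in $\cC(D,K,10\tau)$ for a constant $K$, that $pq|rs$ is
$1$-separated under prior $0$, and that $pr|qs$ is $1$-separated under prior $1$. This is
clear for (K). For (U), consider one coordinate. Conditioning on $Y$ leaves every variance in
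$[1/5,1]$. It leaves $Z(x)-Z(y)$ with variance at most $2\delta(x,y)$ for an old edge $xy$,
and $Z(b)-\lambda Z(a)$ with variance at most $\tau$. The new correlations therefore satisfy
$1-\rho_{xy}^2\le10\delta(x,y)$ and $1-\rho_{ab}^2\le10\tau$. For small $\tau$, each old edge
is stretched by a factor of at most ten, and the link has length at most $10\tau$. Under
prior $0$, the variable $Z(p)$ is independent of $Y$ given $Z(r)$. Its variance given $Z(r)$
is thus still $1-e^{-2}$, so the new distance from $p$ to $r$ is at least one. Prior $1$ is
symmetric.

\emph{The two mixtures overlap.} Let $\ell_i$ be the average of $\Lambda_{ab\lambda}$ under
prior $i$. It is a lower bound on the density of the $i$th mixture. For two independent draws
from one prior, the expression in braces in \eqref{eq:two} is at most $\epsilon$ with
probability at most $C\epsilon^{2D}$ in case (K), and at most $C\epsilon^{2D+1/2}$ in case (U).
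These bounds hold for all $\epsilon>0$, since the expression is at least $\tau$. If $n<4D$ in
case (K), or $n<4D+1$ in case (U), it follows that
\[
\E_{\mathbb Q}\ell_i^2\le C,\qquad \E_{\mathbb Q}\ell_0\ell_1\ge c,
\]
uniformly in $\tau$. Given the fields on $F_0$ and $B$, the vector $Z(a)$ has a bounded
conditional density for every $a\in F_1$. The conditional mean of $\ell_1$ is thus bounded,
and $\E_{\mathbb Q}\ell_0^2\ell_1\le C$. Likewise $\E_{\mathbb Q}\ell_0\ell_1^2\le C$. By
Cauchy--Schwarz,
\[
(\E_{\mathbb Q}\ell_0\ell_1)^2\le\E_{\mathbb Q}\min(\ell_0,\ell_1)\cdot\E_{\mathbb Q}\,\ell_0\ell_1(\ell_0+\ell_1),
\]
so $\E_{\mathbb Q}\min(\ell_0,\ell_1)\ge c$. This is a lower bound on the sum of the two average
error probabilities of any rule. Taking $\tau\le h/10$ proves Theorem~\ref{thm:U}(ii) and the
first claim of Theorem~\ref{thm:K}(ii). The diameters are bounded, so a uniformly consistent
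estimator of $\Sigma$ would decide between the quartets through \eqref{eq:gap}. This proves
the second claim.

For Corollary~\ref{cor:test}, let $T$ join $A$ and $B$ by an edge from $q$ to $s$. It
contradicts $pq|rs$, and the data law under $\mathbb Q$ comes from $\cM(T)$, with correlation
zero on that edge. We have $\E_{\mathbb Q}\ell_0\ge c$, so the last display with $\ell_1$
replaced by $1$ gives $\E_{\mathbb Q}\min(1,\ell_0)\ge c$. \qed

\subsection{Proof of Theorem~\ref{thm:R}}

\emph{Part (i).} We use two facts about the Brownian continuum random tree. It is compact,
with a mass measure of full support, and the subtree spanned by $m$ independent points from
that measure has a uniform binary topology and, independently, edge lengths with density
proportional to $\ell e^{-\ell^2/2}$, where $\ell$ is their sum \citep{Aldous}. Its covering
numbers are almost surely $O(\epsilon^{-2})$ \citep[Proposition 5.2]{DLG}.

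In both this subtree and our model, the edge lengths divided by their sum are uniform on the
simplex and independent of the sum. The two sums are asymptotic in probability to $\sqrt{2m}$
and $2\sqrt m$. Our tree is therefore distributed as that subtree multiplied by a factor that
tends to $\sqrt2$. Its mesh tends to zero in probability, and it satisfies \eqref{eq:cover}
with $D=2$ and a constant that is bounded in probability. Apply Theorem~\ref{thm:K}(i), letting
$K\to\infty$ and $\eta,\alpha\to0$ sufficiently slowly. Theorem~\ref{thm:U}(i) gives the claim
for unknown variances in the same way.

\emph{Part (ii): decomposing the tree.} There are $t_i=(2i-5)!!\asymp i!\,2^ii^{-5/2}$ binary
trees on $i$ labelled leaves. Let $\Pi_i$ be the law of a uniform one with independent
exponential edge lengths of mean $m^{-1/2}$. Call an edge \emph{central} if its length lies in
$[m^{-1/2},2m^{-1/2}]$ and it has more than $m/3$ leaves on each side. The central edges lie on
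one path, since otherwise there would be three disjoint sets of more than $m/3$ leaves. A tree
of bounded diameter thus has at most $C\sqrt m$ of them.

Deleting a central edge, of length $z$, leaves two metric trees $A,B$ with marked points $a,b$.
We regard these as points inside edges. The density of the edge lengths depends only on their
sum. For a given partition of the leaves into sets of sizes $i$ and $m-i$, the trees with that
split therefore carry the measure
\begin{equation}\label{eq:decomp}
\frac{t_it_{m-i}}{t_m}\ \Pi_i(dA)\,\Pi_{m-i}(dB)\ \sqrt m\,da\ \sqrt m\,db\ \sqrt m\,e^{-\sqrt mz}dz,
\end{equation}
where $da$ and $db$ are length measures. Let $\nu$ be $da\,db$ normalized to have mass one.

\emph{Typical pieces.} Call $(A,B)$ \emph{typical} if both trees have total length at least
$c\sqrt m$, diameter at most $C$ and mesh at most $h_m$, and if
\begin{equation}\label{eq:typ}
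\iint\{m^{-1/2}+\delta(a,a')+\delta(b,b')\}^{-15/4}\,d\nu(a,b)\,d\nu(a',b')\le C .
\end{equation}
We claim that, for suitable constants and $h_m\to0$, this has probability at least $1/2$ under
$\Pi_i\times\Pi_{m-i}$ whenever $m$ is large and $m/3<i<2m/3$. By the proof of (i), only
\eqref{eq:typ} needs checking.

Consider binary trees on $i+2$ leaves in which the path between the last two leaves has $j$
inner nodes. They correspond to ordered forests of $j$ rooted binary trees on $i$ labelled
leaves. By Lagrange inversion, their number is
\[
j\,\frac{(2i-j-1)!}{(i-j)!\,2^{i-j}}\le j\,(2i-3)\,t_i ,
\]
because the fraction is nonincreasing in $j\ge1$. Attaching the last two leaves to two distinct
edges of $A$ that have $l$ edges between them gives such a tree with $j=l+3$, and this map is
injective. The expected number of such ordered pairs of edges is hence at most $2i(l+3)$. The
sum of $l$ edge lengths is at most $\epsilon$ with probability
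$P\{\mathrm{Poisson}(\epsilon\sqrt m)\ge l\}$. Summing over $l$, and adding the pairs within one
edge, gives
\[
\E\iint\mathbf 1\{\delta(a,a')\le\epsilon\}\,da\,da'\le Cm\epsilon^2\qquad(\epsilon\ge m^{-1/2}).
\]
The same holds independently for $B$. Since $15/4<4$, the integral in \eqref{eq:typ}, taken
with unnormalized length measures, has expectation at most $Cm^2$. Markov's inequality proves
the claim.

\emph{The link cannot be located.} Fix a typical pair and $z\in[m^{-1/2},2m^{-1/2}]$, and draw
$(a,b)$ from $\nu$. This is case (K) above, with $\tau=1-e^{-2z}\asymp m^{-1/2}$. Fix a small
$\eta>0$ and let $m$ be large. Given the output of a procedure, let $H$ be the set of links
$(a,b)$ for which its list is $\eta$-correct.

Any two links in $H$ satisfy $\delta(a,a')\le3\eta$. Otherwise, take leaves $p\in A$ and
$q\in B$ within $h_m$ of $a$ and $b$. A chain for $[a,a']$ provides leaves $r,s\in A$ at distance
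at most $3h_m$ such that $[r,s]$ contains the midpoint of $[a,a']$. The quartet $pq|rs$ is then
$\eta$-separated under the link $(a,b)$ and false under $(a',b')$, a contradiction. Likewise
$\delta(b,b')\le3\eta$. For $n\le7$, we conclude from \eqref{eq:two} and \eqref{eq:typ} that
\[
\Big(\E_{\mathbb Q}\int_H\Lambda_{ab\lambda}\,d\nu\Big)^2
\le\iint_{\delta(a,a'),\,\delta(b,b')\le3\eta}\E_{\mathbb Q}\Lambda_{ab\lambda}\Lambda_{a'b'\lambda}\,d\nu\,d\nu
\le C\eta^{1/4}.
\]
On the other hand, $\E_{\mathbb Q}\Lambda_{ab\lambda}=(4\pi)^{-n/2}$. Since
$\Lambda_{ab\lambda}$ is a lower bound on the density, the list fails with probability at least
$(4\pi)^{-n/2}-C\eta^{1/8}$. This is a positive constant when $\eta$ is small.

\emph{Conclusion.} Integrate this bound against \eqref{eq:decomp} over typical pairs and
admissible values of $z$, and sum over the partitions of the leaves. The expected number of
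central edges with typical pieces, counted on the event that the list fails, is at least
\[
c\sum_{m/3<i<2m/3}\binom mi\frac{t_it_{m-i}}{t_m}\,m^2\ \ge\ c\sqrt m .
\]
A tree with such an edge has diameter at most $C$, and so at most $C\sqrt m$ central edges.
Hence, with probability at least $c$, the diameter is at most $C$ and the list is not
$\eta$-correct. On trees of diameter at most $C$, an estimate of $\Sigma$ with a sufficiently
small constant error yields an $\eta$-correct list through \eqref{eq:gap}. The claim for
$\hat\Sigma$ follows. \qed

\begin{thebibliography}{99}\small

\bibitem[Aldous(1993)]{Aldous}
D.~Aldous. The continuum random tree III. \emph{Ann. Probab.}, 21:248--289, 1993.

\bibitem[Anderson(1955)]{Anderson}
T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and
some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.

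\bibitem[An\'e(2008)]{Ane}
C.~An\'e. Analysis of comparative data with hierarchical autocorrelation.
\emph{Ann. Appl. Stat.}, 2:1078--1102, 2008.

\bibitem[Barlow and Perkins(1994)]{BP}
M.~T. Barlow and E.~A. Perkins. On the filtration of historical Brownian motion.
\emph{Ann. Probab.}, 22:1273--1294, 1994.

\bibitem[Choi et~al.(2011)]{Choi}
M.~J. Choi, V.~Y.~F. Tan, A.~Anandkumar, and A.~S. Willsky. Learning latent tree graphical
models. \emph{J. Mach. Learn. Res.}, 12:1771--1812, 2011.

\bibitem[Croydon(2009)]{Croydon}
D.~A. Croydon. Hausdorff measure of arcs and Brownian motion on Brownian spatial trees.
\emph{Ann. Probab.}, 37:946--978, 2009.

\bibitem[Dalang et~al.(2017)]{DMX}
R.~C. Dalang, C.~Mueller, and Y.~Xiao. Polarity of points for Gaussian random fields.
\emph{Ann. Probab.}, 45:4700--4751, 2017.

\bibitem[Daskalakis et~al.(2011)]{DMR}
C.~Daskalakis, E.~Mossel, and S.~Roch. Phylogenies without branch bounds: contracting the
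short, pruning the deep. \emph{SIAM J. Discrete Math.}, 25:872--893, 2011.

\bibitem[Dawson et~al.(1989)]{DIP}
D.~A. Dawson, I.~Iscoe, and E.~A. Perkins. Super-Brownian motion: path properties and hitting
probabilities. \emph{Probab. Theory Related Fields}, 83:135--205, 1989.

\bibitem[Dudley(1967)]{Dudley}
R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian
processes. \emph{J. Funct. Anal.}, 1:290--330, 1967.

\bibitem[Duquesne and Le~Gall(2005)]{DLG}
T.~Duquesne and J.-F. Le~Gall. Probabilistic and fractal aspects of L\'evy trees.
\emph{Probab. Theory Related Fields}, 131:553--603, 2005.

\bibitem[Dvoretzky et~al.(1950)]{DEK}
A.~Dvoretzky, P.~Erd\H{o}s, and S.~Kakutani. Double points of paths of Brownian motion in
$n$-space. \emph{Acta Sci. Math. (Szeged)}, 12:75--81, 1950.

\bibitem[Erd\H{o}s et~al.(1999)]{ESSW}
P.~L. Erd\H{o}s, M.~A. Steel, L.~A. Sz\'ekely, and T.~J. Warnow. A few logs suffice to build
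(almost) all trees (I). \emph{Random Structures Algorithms}, 14:153--184, 1999.

\bibitem[Fan and Roch(2018)]{FanRoch}
W.-T. Fan and S.~Roch. Necessary and sufficient conditions for consistent root reconstruction
in Markov models on trees. \emph{Electron. J. Probab.}, 23, 2018.

\bibitem[Graybeal(1998)]{Graybeal}
A.~Graybeal. Is it better to add taxa or characters to a difficult phylogenetic problem?
\emph{Syst. Biol.}, 47:9--17, 1998.

\bibitem[Langsrud(2005)]{Langsrud}
\O.~Langsrud. Rotation tests. \emph{Stat. Comput.}, 15:53--60, 2005.

\bibitem[Leung and Drton(2018)]{LD}
D.~Leung and M.~Drton. Algebraic tests of general Gaussian latent tree models.
arXiv:1810.11526, 2018.

\bibitem[Leung and Sturma(2024)]{LS}
D.~Leung and N.~Sturma. Singularity-agnostic incomplete U-statistics for testing polynomial
constraints in Gaussian covariance matrices. arXiv:2401.02112, 2024.

\bibitem[Neveu and Pitman(1989)]{NP}
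J.~Neveu and J.~Pitman. Renewal property of the extrema and tree property of the excursion of a
one-dimensional Brownian motion. In \emph{S\'eminaire de Probabilit\'es XXIII}. Springer, 1989.

\bibitem[Royen(2014)]{Royen}
T.~Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate
gamma distributions. \emph{Far East J. Theor. Stat.}, 48:139--145, 2014.

\bibitem[Sauer et~al.(1991)]{SYC}
T.~Sauer, J.~A. Yorke, and M.~Casdagli. Embedology. \emph{J. Stat. Phys.}, 65:579--616, 1991.

\bibitem[Shiers et~al.(2016)]{Shiers}
N.~Shiers, P.~Zwiernik, J.~A.~D. Aston, and J.~Q. Smith. The correlation space of Gaussian
latent tree models and model selection without fitting. \emph{Biometrika}, 103:531--545, 2016.

\bibitem[Sturma et~al.(2022)]{SDL}
N.~Sturma, M.~Drton, and D.~Leung. Testing many constraints in possibly irregular models using
incomplete U-statistics. arXiv:2208.11756, 2022.

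\bibitem[Talagrand(1998)]{Talagrand}
M.~Talagrand. Multiple points of trajectories of multiparameter fractional Brownian motion.
\emph{Probab. Theory Related Fields}, 112:545--563, 1998.

\bibitem[Ying(1991)]{Ying}
Z.~Ying. Asymptotic properties of a maximum likelihood estimator with data from a Gaussian
process. \emph{J. Multivariate Anal.}, 36:280--296, 1991.

\bibitem[Zwiernik(2017)]{Zwiernik}
P.~Zwiernik. Latent tree models. arXiv:1708.00847, 2017.

\end{thebibliography}

\end{document}
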